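# Learning Off-Policy with an Inaccurate Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many reinforcement learning (RL) agents combine a learned dynamics model with a value function trained off-policy. The usual analysis of this combination contains a model-error term that more data does not reduce. We show that this term can be removed, and we determine what model error costs instead. Our setting is discounted RL with i.i.d. transitions from a behavior policy, all-policy concentrability $C$, and a finite value class containing $Q^*$. Bellman completeness is not assumed. For a model with total variation error $\epsilon<1/2$, put $\kappa=2\gamma\epsilon/(1-\gamma+2\gamma\epsilon)$. For $\gamma\ge1/2$ and $C\ge100$, the exponent of the minimax rate in the sample size $n$ is
$$\min\left\{\frac12,\ \frac{\log(1/\kappa)}{\log(C/\kappa)}\right\},$$
up to a bounded factor that tends to one as $C\to\infty$, uniformly in $\gamma$ and $\epsilon$. The threshold for the rate $n^{-1/2}$ is $\epsilon\asymp(1-\gamma)/C$. Our estimator uses the model only to decide how real temporal-difference errors are weighted. We also find the exact exponent, in the worst case over $C$, for simulators whose error is a shift of their Gaussian noise.

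## 1 Introduction

Off-policy RL is attractive because it can reuse any logged experience. It is also statistically fragile. Even when the data cover every policy and the value class contains the true value function, the required sample size can be exponential in the horizon, or can grow with the number of states [6, 7]. The standard remedy is to assume that the class is closed under Bellman backups, which is hard to arrange or check.

In practice, agents add a dynamics model. Sikchi, Zhou and Held [1] propose LOOP, which plans $H$ steps in a learned model and ends each plan with an off-policy critic. They bound its loss by a model term plus a critic term, and they argue that the combination pays off when the critic is the weaker part. However, for rewards in $[0,1]$, $V_{\max}=1/(1-\gamma)$ and total variation error $\epsilon$, their model term equals $2\gamma\epsilon/(1-\gamma)^2$ for every $H$. This leaves a basic question open. Can a wrong model and an off-policy value class together achieve something that neither achieves alone, and how wrong may the model be?

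We answer this question using the model-error condition of Theorem 1 in [1] and the coverage condition of its Theorem 2. **First**, we give an estimator, TRimmed Instruments from a Model (TRIM). For a finite class containing $Q^*$, it converges to optimal performance at a polynomial rate for every model error $\epsilon<1/2$. When $\epsilon\le(1-\gamma)/(512C)$, its guarantee has the same form as the standard one under Bellman completeness. **Second**, we prove a nearly matching lower bound on the rate for all learners that output a stationary policy and know neither the rewards nor the behavior policy. In the exponent of the rate, the model shortens the horizon from $1/(1-\gamma)$ to $1+2\gamma\epsilon/(1-\gamma)$. **Third**, we treat models that are accurate only on average, and Gaussian simulators.

All results are statistical. TRIM compares every pair of functions in the class, and we make no claim of computational efficiency.

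## 2 Related Work

**Model-based RL.** The bounds for LOOP [1] and MBPO [2] contain an additive model-error term. Several methods correct a wrong model with real information. Abbeel et al. [3] do so for local policy search. Operator splitting value iteration [4] converges despite model error of order $1-\gamma$, but its analysis applies the true transition operator to value functions. With function approximation, Wagenmaker et al. [5] use a wrong simulator to explore, and assume Bellman completeness. Mhammedi et al. [8] remove completeness using resets in an *exact* simulator. We have one real successor per data point, and the model need not even have the correct support.

**Off-policy RL.** Minimax Bellman residual estimators [9, 10, 11] attain the rate $n^{-1/2}$ under completeness. Foster et al. [6] and Jia et al. [7] prove hardness without it. Positive results replace completeness by pushforward coverage [12], by an incompleteness factor below one [13], or by estimated occupancy weights [14]. The last two concern policy evaluation. To our knowledge, the dependence of the minimax rate on the error of a supplied model was not known.

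**Techniques we build on.** Pairwise tournaments of value functions come from Xie and Jiang [12]. Zanette [13] showed that a test function only has to match the Bellman residual in *relative* error. Choosing instruments with a possibly misspecified working model is classical in econometrics [15], and trimmed means are classical in robust statistics [16]. Hiding state types in a large state space follows [6, 7]. Our main new steps are Lemma 3, which obtains relative error from a model of fixed accuracy, and a hard instance that matches it.

## 3 Preliminaries

An MDP has a standard Borel state space, finitely many actions, a transition kernel $M$, mean rewards $r$, an initial distribution $\rho_0$ and a discount factor $\gamma\in(0,1)$. Realized rewards lie in $[0,1]$, and $V_{\max}=1/(1-\gamma)$. For a policy $\pi$, let $J^\pi$ be its return, $d_t^\pi$ the law of $(s_t,a_t)$, and $d^\pi=(1-\gamma)\sum_t\gamma^td_t^\pi$. We write $M[h](s,a)$ for the expectation of $h$ over $s'\sim M(\cdot|s,a)$. Logarithms are natural.

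**Data and coverage:** The learner observes $n$ i.i.d. transitions $(s,a,R,s')$ with $(s,a)\sim\mu=d^{\pi_D}$. The behavior policy $\pi_D$ and the rewards are unknown. Throughout, we assume
$$d_t^\pi\le C\mu\qquad\text{for all }t\text{ and all policies }\pi. \tag{1}$$
We allow history-dependent policies in (1). This is no stronger than allowing randomized non-stationary Markov policies, which produce the same marginals. The norm $\|\cdot\|_p$ is that of $L^p(\mu)$.

**Value functions:** The learner has a finite class $\mathcal F$ of functions $f(s,a)\in[0,V_{\max}]$, with approximation error $\epsilon_v=\min_{f\in\mathcal F}\|f-Q^*\|_\infty$. Let $V_f(s)=\max_af(s,a)$, and let $\pi_f$ be greedy for $f$. The Bellman residual is $e_f=f-r-\gamma M[V_f]$. We use the following known bound, whose second inequality follows from Jensen's inequality and (1).

**Lemma 1** (Xie and Jiang [11]). *For every bounded $f$ and every $p\ge1$,*
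$$J^{\pi^*}-J^{\pi_f}\le\frac{\mathbb E_{d^{\pi_f}}[e_f]-\mathbb E_{d^{\pi^*}}[e_f]}{1-\gamma}\le\frac{2C^{1/p}}{1-\gamma}\|e_f\|_p .$$

**Model:** The learner also has a kernel $\hat M$, independent of the data. Its error at $(s,a)$ is $\mathrm{err}(s,a)=D_{TV}(M(\cdot|s,a),\hat M(\cdot|s,a))$. For $\epsilon\in(0,1/2)$ we define the *residual discount factor*
$$\kappa=\frac{2\gamma\epsilon}{1-\gamma+2\gamma\epsilon}.$$
It increases from $0$ to $\gamma$ as $\epsilon$ goes from $0$ to $1/2$.

## 4 Minimax Rate with an Inaccurate Model and a Value Class

Fix $\gamma$, $\epsilon$ and $C$. Consider all instances that satisfy (1), have $\mathrm{err}\le\epsilon$ everywhere, and have $Q^*\in\mathcal F$ with $|\mathcal F|=2$. A learner maps $\mathcal F$, $\hat M$ and the data to a stationary, possibly randomized policy $\hat\pi$. Define
$$\mathcal R_n=\inf_{\text{learners}}\ \sup_{\text{instances}}\mathbb E\big[J^{\pi^*}-J^{\hat\pi}\big],\qquad \alpha^*=\sup\{\alpha:\mathcal R_n=O(n^{-\alpha})\}.$$
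The number of states is unrestricted. Larger classes cost only a factor logarithmic in $|\mathcal F|$ in our upper bound.

**Theorem 1** (Price of model error). *Let $\gamma\in[1/2,1)$, $\epsilon\in(0,1/2)$ and $C\ge100$. Put*
$$\psi(B)=\min\left\{\frac12,\ \frac{\log(1/\kappa)}{\log(B/\kappa)}\right\}.$$
*Then*
$$\psi(256\,C)\ \le\ \alpha^*\ \le\ \psi\!\left(\frac{C}{15\log C}\right).$$
*Moreover, $\alpha^*=1/2$ if $\kappa\le1/(256C)$, and $\alpha^*<1/2$ if $\kappa>16/C$.*

*Proof.* See Appendix A.5. The left inequality follows from the finite-sample bound in Theorem 2. ∎

The ratio of the two bounds is at most $\log(256C)/\log(C/(15\log C))$. This quantity does not involve $\gamma$ or $\epsilon$, is bounded for $C\ge100$, and tends to one.

**Model and critic vs. critic alone:** A learner can always ignore the model. Letting $\epsilon\uparrow1/2$ therefore shows that the exponent without a model is $O((1-\gamma)/\log C)$. Reaching a small loss $\Delta$ then takes $(1/\Delta)^{\Omega(\log C/(1-\gamma))}$ samples. With a model and fixed $C$, the exponent stays bounded away from zero as $\gamma\to1$ exactly when $\epsilon=O(1-\gamma)$.

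**Model and critic vs. H-step lookahead:** Planning in the model retains its bias, even with a perfect critic. Suppose two actions enter an absorbing state of reward one with probabilities $(1\pm\epsilon)/2$, and otherwise enter an absorbing state of reward zero. A model that swaps the two actions has error $\epsilon$. Lookahead with terminal value $V^*$ then loses $\gamma\epsilon/(1-\gamma)$ for every $H\ge1$. In Theorem 1 the loss tends to zero while the model stays fixed.

## 5 Trimmed Instruments from a Model

For $f,g\in\mathcal F$, put $u=f-g$ and $v=V_f-V_g$. The rewards cancel in the difference of the residuals:
$$e_f-e_g=u-\gamma M[v].$$
If $g=Q^*$, this difference is $e_f$. It is then the ideal weight, or *instrument*, for exposing the temporal-difference errors of $f$. TRIM approximates this weight with the model and applies it to real transitions. A wrong weight cannot create false evidence against $Q^*$, whose temporal-difference errors have conditional mean zero. The difficulty is to keep the test sensitive when $e_f$ is much smaller than the model error.

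### 5.1 Removing model bias by trimming

Let $\hat H$ be the quantile function of $v(s')$ under $\hat M(\cdot|s,a)$. Define the trimmed expectation and the instrument by
$$\hat M_\epsilon[v](s,a)=\int_\epsilon^{1-\epsilon}\hat H(y)\,dy,\qquad w_{f,g}=f-g-\gamma\hat M_\epsilon[V_f-V_g]. \tag{2}$$
Fix $p>1$ and let $\varphi(w)=\operatorname{sign}(w)|w|^{p-1}$. TRIM returns the greedy policy of
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\hat L(f,g),$$
$$\hat L(f,g)=\frac1n\sum_{(s,a,R,s')}\left[\varphi(w_{f,g}(s,a))\big(f(s,a)-R-\gamma V_f(s')\big)-\frac{|w_{f,g}(s,a)|^p}{4p}\right]. \tag{3}$$

**Theorem 2** (TRIM). *Let $\epsilon\in(0,1/2)$, $p>1$ and $q=p/(p-1)$ satisfy*
$$16\,q^{2p}\,C\,\kappa^{p-1}\le1. \tag{4}$$
*For $p\ge2$ it suffices that $256C\kappa^{p-1}\le1$. Let $\beta=\mu\{\mathrm{err}>\epsilon\}$ and $\ell=\log(2|\mathcal F|^2/\delta)/n$. With probability at least $1-\delta$,*
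$$J^{\pi^*}-J^{\pi_{\hat f}}\le\frac{204\,p\,C^{1/p}}{1-\gamma}\Big[\epsilon_v+V_{\max}\,\ell^{1/\max(2,p)}+V_{\max}\,\beta^{1/p}\Big].$$

*Proof.* See Appendices A.1–A.3. ∎

For example, suppose $\mathrm{err}\le\epsilon=(1-\gamma)/(512C)$ everywhere. Then $p=2$ is allowed, and the loss is
$$O\!\left(\frac{\sqrt C}{1-\gamma}\Big[\epsilon_v+V_{\max}\sqrt{\log(2|\mathcal F|/\delta)/n}\Big]\right).$$
The model error does not appear.

The proof rests on an identity. The trimmed expectation under the wrong model equals an expectation under the *true* dynamics from which a fraction $2\epsilon$ of the probability mass has been deleted. The instrument is therefore in error only through deleted transitions. The number $\kappa$ is the expected discount at the first such transition.

### 5.2 Additional instantiations: learned models and Gaussian models

**Learned models:** Supervised learning usually controls model error on average. Theorem 2 shows that a slow average rate is enough, much as in double machine learning [17].

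**Corollary 1.** *Suppose $Q^*\in\mathcal F$, and suppose that a model fitted on independent data has $\|\mathrm{err}\|_2=O(n^{-a})$ for some $a>1/4$. For fixed $\gamma$, $C$, $|\mathcal F|$ and $\delta$, TRIM with suitable $p$ and $\epsilon$ has loss $O(n^{-1/2})$ with probability at least $1-\delta$.*

*Proof.* Take $p=\min(2,4a)$ and a constant $\epsilon$ satisfying (4). Markov's inequality gives $\beta=O(n^{-2a})$, so $\beta^{1/p}=O(n^{-1/2})$. ∎

**Gaussian models:** Suppose the model is a known simulator $s'=\hat G(s,a,\xi)$ with $\xi\sim\mathcal N(0,I)$. We say that it has *shift error* $\sigma$ if the true dynamics use the same map with $\xi\sim\mathcal N(m(s,a),I)$, where $m$ is unknown and $\|m(s,a)\|\le\sigma$. This includes Gaussian models with the correct covariance whose means are within $\sigma$ standard deviations of the truth.

**Theorem 3** (Exact Gaussian exponent). *Suppose $Q^*\in\mathcal F$ and the simulator has shift error $\sigma>0$. Put*
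$$\alpha_G=\frac{\log(1/\gamma)}{\log(1/\gamma)+2\sigma^2}.$$

*(a) Let $0<\alpha\le1/2$ and $\alpha<\alpha_G$, so that $\rho=\gamma e^{2\sigma^2\alpha/(1-\alpha)}<1$. A variant of TRIM has loss at most $192V_{\max}(C\ell)^\alpha/((1-\gamma)(1-\rho))$ with probability at least $1-\delta$.*

*(b) For every $\alpha>\min(1/2,\alpha_G)$ there is a finite $C$ for which the minimax loss over such instances, with $|\mathcal F|=2$, is at least $n^{-\alpha}$ for all large $n$.*

*Proof.* See Appendix A.6. The hard instances use a nonlinear map $\hat G$. ∎

Thus the best exponent valid for every finite $C$ is exactly $\min(1/2,\alpha_G)$. It leaves $1/2$ at $2\sigma^2=\log(1/\gamma)$.

## 6 Conclusion

Under all-policy coverage and a finite realizable value class, a model with total variation error below $1/2$ need not leave any bias in the learned policy. Its error determines the rate of learning, through the residual discount factor $\kappa$. A model with error a small multiple of $(1-\gamma)/C$ can take the place of Bellman completeness, however small the target loss. An efficient implementation of (3), and the exact exponent at each finite $C$, remain open.

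## Appendix A Theory

Throughout, write $V=V_{\max}$, $\theta=2\epsilon$ and $\eta=1-\gamma(1-\theta)$. Then $\kappa=\gamma\theta/\eta$ and $\max(\theta,1-\gamma)\le\eta<1$.

### A.1 Trimming the model deletes mass from the true dynamics

**Lemma 2.** *Let $v$ be bounded and let $\mathrm{err}(s,a)\le\epsilon$. There is a function $b(s,a,\cdot)$ with values in $[0,1]$ such that, at $(s,a)$,*
$$M[b]=\theta,\qquad \hat M_\epsilon[v]=M[(1-b)v].$$

*Proof.* Let $H$ be the quantile function of $v(s')$ under $M(\cdot|s,a)$. The two distribution functions of $v(s')$ differ by at most $\epsilon$. Hence $H(y-\epsilon)\le\hat H(y)\le H(y+\epsilon)$ for $\epsilon<y<1-\epsilon$, and
$$\int_0^{1-\theta}H\ \le\ \hat M_\epsilon[v]\ \le\ \int_\theta^1H.$$
The left side equals $M[(1-b_1)v]$, where $b_1$ selects the mass $\theta$ on which $v$ is largest, with ties selected fractionally. The right side equals $M[(1-b_0)v]$, where $b_0$ selects the mass $\theta$ on which $v$ is smallest. A convex combination of $b_0$ and $b_1$ gives equality. The quantiles, tie fractions and mixing weight are all measurable in $(s,a)$. ∎

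### A.2 The deleted mass causes only a relative error

**Lemma 3.** *Let $u(s,a)$ and $v(s)$ be bounded, with $|v(s)|\le\max_a|u(s,a)|$. Let $b(s,a,s')\in[0,1]$ satisfy $M[b]=\theta$ everywhere. Put $w=u-\gamma M[(1-b)v]$. For $p>1$ and $q=p/(p-1)$,*
$$\|\gamma M[bv]\|_p^p\le8q^{2p}C\kappa^{p-1}\|w\|_p^p .$$

*Proof.* Along a trajectory, mark each transition with probability $b(s_t,a_t,s_{t+1})$, using fresh randomness. Given the history up to $(s_t,a_t)$, including earlier marks, the next transition is marked with probability $\theta$.

Let $\pi(s)$ maximize $|u(s,\cdot)|$. Then $|v(s)|\le|w|+\gamma M[(1-b)|v|]$, with the right side evaluated at $(s,\pi(s))$. Iterating gives
$$|v(s)|\le\mathbb E^\pi_s\sum_{t\ge0}\gamma^tI_t\,|w(s_t,a_t)|,\qquad\mathbb E_s^\pi[\gamma^tI_t]=(1-\eta)^t, \tag{5}$$
where $I_t$ indicates that none of the first $t$ transitions is marked. Bernoulli's inequality gives $(1-\eta)^{1/q}\le1-\eta/q$, so
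$$\sum_{t\ge0}(1-\eta)^{t/q}\le q/\eta. \tag{6}$$

*Step 1: a maximal inequality.* This step adapts the proof of Doob's inequality. Let $L=\lceil1/\eta\rceil$ and fix a window of times $m,\dots,m+L-1$ with $m\ge1$. Let $Z$ be the maximum of $|v(s_t)|$ over the window under $\pi_D$. Define
$$c_i=\eta q^{-2}(1-\eta)^{-(i-L+1)_+/p},\qquad i\ge0.$$

Fix $x>0$. Let $\tau$ be the first time in the window with $|v(s_\tau)|>x$, and let $\tau=\infty$ if there is none. Consider the policy that follows $\pi_D$ before $\tau$ and $\pi$ from $\tau$ on. Under this policy, $\Pr(\tau<\infty)=\Pr(Z>x)$.

Condition on the history up to a finite $\tau$, and apply (5) at $s_\tau$. At time $\tau+t=m+i$, use $|w|\le xc_i+(|w|-xc_i)_+$. Since $i\le t+L-1$, we have $c_i\le\eta q^{-2}(1-\eta)^{-t/p}$. By (6), the terms $xc_i$ therefore contribute at most $x/q$ to the right side of (5).

The left side of (5) exceeds $x$, so the remaining terms contribute at least $x-x/q=x/p$. Dropping the factors $\gamma^tI_t\le1$, taking expectations, and applying (1) at each time $m+i$ gives
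$$\frac xp\Pr(Z>x)\le C\sum_{i\ge0}\mathbb E_\mu(|w|-xc_i)_+ .$$
Multiply by $p^2x^{p-2}$ and integrate over $x>0$. Since $\int_0^\infty x^{p-2}(h-cx)_+\,dx=h^pc^{1-p}/(p(p-1))$, we obtain
$$\mathbb E Z^p\le qC\|w\|_p^p\sum_ic_i^{1-p}.$$
By (6), the sum is at most $(q^2/\eta)^{p-1}(L-1+q/\eta)\le2q^{2p-1}\eta^{-p}$. Thus
$$\mathbb E Z^p\le2q^{2p}C\eta^{-p}\|w\|_p^p. \tag{7}$$

*Step 2: counting marks.* Work under $\pi_D$, and let $J_t$ indicate that the transition into $s_t$ is marked. Count the times in the window with $J_t=1$ and $|v(s_t)|>x$. The count is zero if $\tau=\infty$. Otherwise it is at most one plus the number of later marks in the window. Its expectation is therefore at most
$$(1+\theta(L-1))\Pr(Z>x)\le2\Pr(Z>x).$$
Integrating against $px^{p-1}dx$ gives $\mathbb E\sum_{t\in\text{window}}J_t|v(s_t)|^p\le2\,\mathbb E Z^p$.

Now split the positive integers into consecutive windows. Since $\mu=d^{\pi_D}$, (7) gives
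$$\mathbb E_\mu M[b|v|^p]=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb E\big[J_t|v(s_t)|^p\big]\le\frac{1-\gamma}{1-\gamma^L}\cdot4q^{2p}C\eta^{-p}\|w\|_p^p .$$
From $\gamma^{-L}\ge1+L(1-\gamma)$ we get $(1-\gamma)/(1-\gamma^L)\le1/L+1-\gamma\le2\eta$.

*Step 3: conclusion.* Hölder's inequality gives $|M[bv]|^p\le\theta^{p-1}M[b|v|^p]$. Therefore
$$\|\gamma M[bv]\|_p^p\le8q^{2p}C\,\gamma^p(\theta/\eta)^{p-1}\|w\|_p^p\le8q^{2p}C\kappa^{p-1}\|w\|_p^p.\qquad∎$$

### A.3 Finite-sample analysis of TRIM

Let $f^*\in\mathcal F$ attain $\epsilon_v$, so that $\|e_{f^*}\|_\infty\le2\epsilon_v$. Put $\zeta=\ell^{1/\max(2,p)}$.

**Lemma 4.** *Run (3) with any instruments that are independent of the data and satisfy $|w_{f,g}|\le2V$. Suppose that for some $\chi\ge0$ and every $f\in\mathcal F$, the instrument $w=w_{f,f^*}$ satisfies*
$$\mathbb E_\mu\big[\varphi(w)(e_f-e_{f^*})\big]\ge\frac{\|w\|_p^p}{2p}-\chi\|w\|_p^{p-1}. \tag{8}$$
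*Then $\|w_{\hat f,f^*}\|_p\le8p(\chi+2\epsilon_v+6V\zeta)$ with probability at least $1-\delta$.*

*Proof.* The claim is trivial if $\ell>1$, so assume $\ell\le1$. Divide all values, rewards and instruments, and also $\chi$, by $2V$. This does not change $\hat f$. Each summand of (3) is now at most $|w|^{p-1}\le1$ in absolute value. Writing $W=\|w_{f,g}\|_p$, its mean is
$$L(f,g)=\mathbb E_\mu[\varphi(w_{f,g})e_f]-W^p/(4p).$$
Its second moment is at most $W^p$ if $p\ge2$, and at most $W^{2p-2}$ if $p\le2$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, all pairs satisfy
$$|\hat L-L|\le\sqrt{2\ell\,W^{\min(p,2p-2)}}+\tfrac43\ell\le3\zeta\max(W,\zeta)^{p-1}.$$

Let $k=\chi+\|e_{f^*}\|_\infty+3\zeta$ in the rescaled units. For every $g$, with $W=\|w_{f^*,g}\|_p$,
$$\hat L(f^*,g)\le k\max(W,\zeta)^{p-1}-\frac{W^p}{4p}\le k(4pk)^{p-1},$$
because the middle expression is negative when $W>4pk$. On the other hand, if $W=\|w_{f,f^*}\|_p>8pk$, then (8) gives
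$$\hat L(f,f^*)\ge W^{p-1}\Big(\frac W{4p}-k\Big)>k(8pk)^{p-1}.$$
Such an $f$ cannot be the minimizer. Undoing the scaling proves the claim. ∎

**Proof of Theorem 2.** Fix $f$. Let $u=f-f^*$, $v=V_f-V_{f^*}$, $w=w_{f,f^*}$ and $\Delta=e_f-e_{f^*}=u-\gamma M[v]$. Note that $|v(s)|\le\max_a|u(s,a)|\le V$.

Take $b$ from Lemma 2 where $\mathrm{err}\le\epsilon$, and set $b\equiv\theta$ elsewhere. Put $\tilde w=u-\gamma M[(1-b)v]$. Then
$$\|w-\tilde w\|_p\le2V\beta^{1/p},\qquad\tilde w-\Delta=\gamma M[bv].$$
Lemma 3 and (4) give $\|\tilde w-\Delta\|_p\le2^{-1/p}\|\tilde w\|_p$. Also $2^{-1/p}\le1-1/(2p)$. With $\chi=4V\beta^{1/p}$, it follows that
$$\|w-\Delta\|_p\le\Big(1-\frac1{2p}\Big)\|w\|_p+\chi. \tag{9}$$
By Hölder's inequality, $\mathbb E_\mu[\varphi(w)\Delta]\ge\|w\|_p^p-\|w\|_p^{p-1}\|w-\Delta\|_p$. So (9) implies (8).

Applying (9) to $\hat f$ and then using Lemma 4,
$$\|e_{\hat f}\|_p\le2\|w_{\hat f,f^*}\|_p+\chi+2\epsilon_v\le17p(\chi+2\epsilon_v+6V\zeta)\le102p\,(\epsilon_v+V\zeta+V\beta^{1/p}).$$
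Lemma 1 gives the stated bound. The simpler condition for $p\ge2$ follows from $q^p\le4$. ∎

### A.4 A family of hard instances

In the following construction, the behavior policy responds to a hidden type. As a result, a rare set of states appears easier to reach than it is.

Let $\nu_0,\nu_1$ be distributions whose supports together form a finite alphabet $\Xi$. Assume that both give positive mass to some symbol $\xi^\circ$. Write $\nu_t=(1-t)\nu_0+t\nu_1$.

**Dynamics.** A state is a pair $(x,i)$, with a string $x\in\Xi^T$ and a tag $i\in\{1,\dots,N\}$. Each tag has a hidden type $z(i)\in\{0,1\}$, and exactly $t_*N$ tags have type one. There are two actions. Under either action, a symbol $\xi\sim\nu_{z(i)}$ is drawn, the string becomes $(x_2,\dots,x_T,\xi)$, and a fresh uniform tag is drawn.

**Lemma 5.** *Let $C>2$, $\alpha\in(0,1)$ and $q=1/(1-\alpha)$. Suppose $0<t_*<\bar t<1$ satisfy*
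$$\frac{\bar t}{1-\bar t}\le(C-1)\frac{t_*}{1-t_*},\qquad\gamma^q\sum_\xi\nu_{\bar t}(\xi)^q\,\nu_{t_*}(\xi)^{1-q}>1. \tag{10}$$
*For all large $n$, there is a family of instances with dynamics of the above form that satisfy (1). They share one state space and one class $\mathcal F$ of size two, which contains $Q^*$ for each instance. Any learner, given any model common to the family, has expected loss at least $n^{-\alpha}$ on some member.*

*Proof.* After increasing $t_*$ slightly, we may assume that it is rational and that both inequalities in (10) are strict. Write $\nu_*=\nu_{t_*}$ and $\bar\nu=\nu_{\bar t}$.

*Step 1: a rare set.* Let $\omega$ be the distribution proportional to $\bar\nu^q\nu_*^{1-q}$. By direct calculation and (10),
$$q\,\mathrm{KL}(\omega\|\bar\nu)-(q-1)\,\mathrm{KL}(\omega\|\nu_*)=-\log\sum_\xi\bar\nu(\xi)^q\nu_*(\xi)^{1-q}<q\log\gamma.$$
Equivalently,
$$\log(1/\gamma)+\mathrm{KL}(\omega\|\bar\nu)<\alpha\,\mathrm{KL}(\omega\|\nu_*).$$
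Let $A_T\subset\Xi^T$ consist of the strings with empirical distribution $\omega_T$, where $\omega_T\to\omega$. The method of types [18] gives $\nu^{\otimes T}(A_T)=\exp(-T\,\mathrm{KL}(\omega\|\nu)+o(T))$ for every $\nu$ of full support.

Choose the least $T$ with $\nu_*^{\otimes T}(A_T)\le1/(4n)$, and set $A=A_T$. Then $T\sim\log n/\mathrm{KL}(\omega\|\nu_*)$. Hence there is $\alpha'<\alpha$ such that, for all large $n$,
$$\nu_*^{\otimes T}(A)\le\frac1{4n},\qquad\gamma^T\bar\nu^{\otimes T}(A)\ge n^{-\alpha'}. \tag{11}$$
Take $N\ge8n^2$ with $t_*N$ an integer.

*Step 2: coverage.* Let $\rho_0$ be the product of $\nu_*^{\otimes T}$ and the uniform law on tags. This distribution is stationary under every policy. The behavior policy takes action 1 with probability $1-1/C$ at type one, and with probability $1/C$ at type zero. Each action has probability at least $1/C$, so (1) holds.

Let $t_a$ be the probability of type one given action $a$ under $\mu$. The odds of $t_1$ are $C-1$ times those of $t_*$, and the odds of $t_2$ are $1/(C-1)$ times those of $t_*$. Therefore $t_2<t_*<\bar t<t_1$.

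*Step 3: values and rewards.* Define $(K_th)(x)=\sum_\xi\nu_t(\xi)h(x_2,\dots,x_T,\xi)$. With $c=\min_z\nu_z(\xi^\circ)/(6V)$, put
$$h=c\sum_{j\ge0}\gamma^jK_{\bar t}^j\mathbf 1_A,\qquad\Gamma=\gamma(K_1-K_0)h,\qquad D_a=(t_a-\bar t)\Gamma .$$
Then $h=c\mathbf 1_A+\gamma K_{\bar t}h$, with $0\le h\le cV$ and $|\Gamma|\le cV$. The class $\mathcal F$ consists of
$$f_-=\frac V2-(D_a)_+,\qquad f_+=f_-+h+D_a=\frac V2+h-(-D_a)_+ .$$
These functions depend only on $(x,a)$ and lie in $[0,V]$. Since $D_1D_2\le0$, we have $V_{f_-}=V/2$ and $V_{f_+}=V/2+h$.

An instance is specified by an assignment of types and a sign. Given the state, action and next symbol, the reward is Bernoulli with mean
$$r_-=\frac12-(D_a)_+\qquad\text{or}\qquad r_+=r_-+c\mathbf 1_A+(t_a-z)\,\Gamma\,\frac{\mathbf 1\{\xi=\xi^\circ\}}{\nu_z(\xi^\circ)},$$
according to the sign. The choice of $c$ keeps both means in $[0,1]$.

For sign $-$, the function $f_-$ solves the Bellman optimality equation because $1/2+\gamma V/2=V/2$. For sign $+$, the function $f_+$ solves it because
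$$c\mathbf 1_A+(t_a-z)\Gamma+\gamma K_zh=h+(t_a-\bar t)\Gamma=f_+-f_-.$$
Here we used $\gamma K_zh=\gamma K_{\bar t}h+(z-\bar t)\Gamma$. Thus $Q^*=f_\pm$ for every assignment of types.

*Step 4: no policy suits both signs.* The loss of a stationary policy is $V\,\mathbb E[V^*(s)-Q^*(s,a)]$, with $s\sim\rho_0$ and $a$ drawn from the policy. It does not depend on the assignment of types. The losses under the two signs sum to
$$V\,\mathbb E|D_a|\ge\min_a|t_a-\bar t|\cdot\mathbb E|\Gamma|.$$
Stationarity gives $\mathbb E K_{t_*}h=\mathbb Eh$, and so
$$(\bar t-t_*)\,\mathbb E\Gamma=\gamma\,\mathbb E K_{\bar t}h-\gamma\,\mathbb Eh=(1-\gamma)\,\mathbb Eh-c\,\nu_*^{\otimes T}(A).$$
Also $h\ge c\gamma^T\bar\nu^{\otimes T}(A)$ everywhere. By (11), for large $n$ the two losses sum to at least $c'n^{-\alpha'}$, where $c'>0$ does not depend on $n$.

*Step 5: the data do not reveal the sign.* Draw the assignment of types uniformly at random. Compare the resulting data with an ideal experiment, in which each sample receives an independent Bernoulli$(t_*)$ type that is unrelated to its tag.

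The $n$ current-state tags are distinct except with probability $n^2/(2N)$. When they are distinct, their types are sampled without replacement. This is within total variation $n^2/(2N)$ of sampling with replacement. The next-state tags are independent and uniform in both experiments. So for each sign, the two experiments differ by at most $n^2/N\le1/8$.

In the ideal experiment, the law of the two states and the action does not depend on the sign. For $x\notin A$, the two signs give values of $\Pr(R=1,\xi\mid x,a)$ that differ by
$$\Gamma(x)\,\mathbf 1\{\xi=\xi^\circ\}\sum_z\Pr(z\mid a)(t_a-z)=0.$$
The two ideal data sets can therefore be coupled to agree unless some current string lies in $A$. By (11), this has probability at most $1/4$.

The actual data laws under the two signs are thus within total variation $1/2$. By Step 4, the two expected losses of any learner sum to at least $c'n^{-\alpha'}/2$. Some instance therefore has expected loss at least $c'n^{-\alpha'}/4$, which exceeds $n^{-\alpha}$ for large $n$. ∎

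### A.5 Proof of Theorem 1

*Achievability.* Apply Theorem 2 with $\delta=1/n$, $\epsilon_v=\beta=0$ and
$$p=\max\Big\{2,\ 1+\frac{\log(256C)}{\log(1/\kappa)}\Big\}.$$
This gives $\mathcal R_n=O((\log n/n)^{1/p})$, and $1/p=\psi(256C)$. If $\kappa\le1/(256C)$, then $p=2$.

*The bound $\alpha^*\le1/2$.* Take one state, two actions, a uniform behavior policy and an exact model. Let the rewards be Bernoulli with means $1/2$ and $1/2\pm1/(10\sqrt n)$. The standard two-point argument gives $\mathcal R_n=\Omega(n^{-1/2})$.

*The remaining bounds.* On an alphabet of three symbols, take
$$\nu_0=(1-\theta,\,0,\,\theta),\qquad\nu_1=(1-\theta,\,\theta,\,0).$$
Let the model draw the next symbol from $(1-\theta,\epsilon,\epsilon)$ at every state. Its error is exactly $\epsilon$, and it is the same for all instances of Lemma 5.

Write $q=1+y$, so that $\alpha=y/(1+y)$. The sum in (10) equals $1-\theta+\theta S$, where
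$$S=\bar t^{\,q}t_*^{-y}+(1-\bar t)^q(1-t_*)^{-y}.$$
By the mean value theorem,
$$\gamma^{-q}-1\le q\gamma^{-y}(1/\gamma-1)=q\gamma^{-y}\theta(1/\kappa-1).$$
Since $q\gamma^{-y}\ge1$, the second condition in (10) holds whenever
$$S>q\gamma^{-y}/\kappa. \tag{12}$$
For $m\ge1$, choose $\bar t=m/(m+1)$ and $t_*=m/(m+C-1)$. The first condition in (10) then holds with equality.

First take $m+1=\log C$. The binary relative entropy satisfies
$$\mathrm{KL}(\bar t\,\|\,t_*)=\log\frac{m+C-1}{m+1}-\frac{\log(C-1)}{m+1}\ge\log\frac C{e\log C}.$$
Jensen's inequality gives $S\ge e^{y\,\mathrm{KL}(\bar t\|t_*)}$. Also $q\gamma^{-y}\le(2e)^y$ and $2e^2<15$. Hence (12) holds if $B^y>1/\kappa$, where $B=C/(15\log C)>1$. This condition is equivalent to $\alpha>\log(1/\kappa)/\log(B/\kappa)$. Lemma 5 and the bound $\alpha^*\le1/2$ give $\alpha^*\le\psi(B)$.

Next take $m=1$ and $q=2$. Then $S\ge C/4$, while the right side of (12) is at most $4/\kappa$. If $\kappa>16/C$, then (12) holds at $q=2$. By continuity it also holds at some $q<2$, so Lemma 5 gives $\alpha^*<1/2$. ∎

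### A.6 Proof of Theorem 3

*(a)* Let $M_m$ denote the simulator with noise mean $m$. For $f,g\in\mathcal F$, define $w_{f,g}(s,a)$ to be the point nearest zero in the compact interval
$$\big\{f(s,a)-g(s,a)-\gamma M_m[V_f-V_g](s,a):\ \|m\|\le\sigma\big\}.$$
This interval contains $e_f-e_g$, so $w_{f,g}\,(e_f-e_g)\ge w_{f,g}^2$. Run (3) with these instruments and exponent two. Condition (8) holds with $\chi=0$. By Lemma 4, $w=w_{\hat f,Q^*}$ satisfies $\|w\|_2\le96V\sqrt\ell$ with probability at least $1-\delta$.

For the analysis, put $p=1/\alpha\ge2$ and $q=1/(1-\alpha)$. Since $|w|\le2V$, we have $\|w\|_p\le96V\ell^\alpha$.

Let $u=\hat f-Q^*$ and $v=V_{\hat f}-V^*$. The likelihood ratio of $\mathcal N(m',I)$ to $\mathcal N(m,I)$ has $L^q$ norm $\exp((q-1)\|m-m'\|^2/2)$ under the latter law. Any two admissible means are within $2\sigma$ of each other. Hölder's inequality therefore gives, pointwise,
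$$|u|\le|w|+\gamma\sup_{\|m\|\le\sigma}M_m[|v|]\le|w|+\rho\,(M[|v|^p])^{1/p}.$$

Let $U=\sup_{\pi,t}\|u\|_{L^p(d_t^\pi)}$, which is finite. Any policy can be continued at time $t+1$ with an action that maximizes $|u|$, and $|v(s)|\le\max_a|u(s,a)|$. Taking norms and using (1) gives $U\le C^\alpha\|w\|_p+\rho U$. Hence $U\le96V(C\ell)^\alpha/(1-\rho)$.

Finally, $V^*(s)-Q^*(s,\pi_{\hat f}(s))\le2\max_a|u(s,a)|$. Summing along the trajectory of $\pi_{\hat f}$ bounds the loss by $2U/(1-\gamma)$.

*(b)* The one-state example of Appendix A.5 handles $\alpha>1/2$. So let $\alpha_G<\alpha<1$ and $q=1/(1-\alpha)$. Then $\gamma^qe^{2q(q-1)\sigma^2}>1$.

Use the dynamics of Appendix A.4 with two-dimensional Gaussian noise. The second coordinate generates the uniform tag. The first coordinate has mean $-\sigma$ at type zero and mean $+\sigma$ at type one. The next symbol is the cell containing this coordinate in a fixed finite partition of $\mathbb R$ into intervals. The simulator does not depend on the types and has shift error $\sigma$.

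Along refining partitions that generate the Borel sets, martingale convergence in $L^q$ gives
$$\sum_\xi\nu_1(\xi)^q\nu_0(\xi)^{1-q}\ \longrightarrow\ e^{2q(q-1)\sigma^2}.$$
Fix a partition for which this sum exceeds $\gamma^{-q}$. By continuity, the second condition in (10) holds for $t_*$ close to zero and $\bar t$ close to one. The first condition holds once $C$ is large enough. Lemma 5 completes the proof. ∎
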